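# A short proof of the lifting theorem for clique partitioning polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandelt, Oosten, Rutten and Spieksma proved the following for the clique partitioning polytope. An inequality defining a nontrivial facet for an induced subgraph $H$ of $G$ also defines a facet for $G$, provided that every vertex of $H$ is adjacent to every vertex outside $H$. We give a short, self-contained proof for arbitrary $H$, whose main step is to substitute a unit vector into one linear relation. We also weaken the adjacency hypothesis, and characterize when a nontrivial facet lifts with zero coefficients from an induced subgraph.

*Keywords:* Clique partitioning; Facets; Zero-lifting

## 1. Introduction

A lifting theorem allows one to check on a small graph that an inequality defines a facet, and then to use this fact on larger graphs. For clique partitioning on arbitrary graphs, the basic result of this kind is Theorem 2.1 of Bandelt, Oosten, Rutten and Spieksma [2]. It implies that an inequality defining a facet for the complete graph $K_m$, $m\ge 3$, does so for every larger complete graph.

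In this note we prove that theorem in full generality. We show directly that the solutions satisfying the inequality at equality have every unit vector in their span. No result beyond elementary facts about faces of a polytope is used.

The rest of this section introduces the polytope, earlier work and notation. Section 2 contains the proof. Section 3, on which the proof does not depend, treats the case where some edges between old and new vertices are missing.

### 1.1. The problem

Let $G=(V,E)$ be a finite simple graph. A *clique partition* of $G$ is a partition of $V$ into cliques, called its *blocks*. We identify it with the vector $x\in\{0,1\}^E$ in which $x_{ij}=1$ exactly when $i$ and $j$ share a block. The clique partitioning problem is to maximize a linear function over these vectors, and $P(G)$ denotes their convex hull.

The origin and all unit vectors are clique partitions, so $P(G)$ has dimension $|E|$. A facet is *trivial* if it is defined by $x_e\ge0$ or $x_e\le1$ for some edge $e$.

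### 1.2. Related literature

The lifting question for complete graphs was raised by Grötschel and Wakabayashi [8]. Irmai, Naumann and Andres [9] credit independent solutions to Deza, Grötschel and Laurent [5], to Chopra and Rao [3], and to [2]. The papers [3,5] study partitions of complete graphs. We rely on [9] for this attribution and have not been able to examine those two proofs, so we claim no priority for our argument in the complete case.

The only earlier proof for arbitrary graphs that we know is the one in [2]. It computes the rank of a matrix product involving the vertex-edge incidence matrix of $H$, which requires a lemma on spanning trees and odd cycles. Bipartite graphs need a second argument, based on the facet description of the bipartite matching polytope and an explicit list of affinely independent solutions. We keep the two elementary moves of [2], namely adding an edge outside $H$ and putting a new vertex into an old block. None of the other ingredients is needed.

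The closest idea comes from zero-lifting for the cut cone; see Deza and Laurent [6, Section 26.5]. There one fixes a vertex that is missed by some edge of the support, selects tight cuts that are independent on the edges at that vertex, and applies a lifting lemma. We owe the use of such a vertex to that argument. De Simone's extension to cut polytopes of general graphs [4], as stated in [1, Theorem 2], requires one old vertex adjacent to all other neighbours of the new vertex. In our setting there may be no such vertex. We instead extract one unit vector at each old vertex, which also makes the selection of independent solutions and the lifting lemma unnecessary. For a related polytope of symmetric matrices, Falconi [7, Theorem 6] recently gave a short proof of zero-lifting by a dimension count.

### 1.3. Notation

We write $ij$ for the edge $\{i,j\}$ and $\chi^e$ for the unit vector of an edge $e$. Throughout, $H=(U,D)$ is an induced subgraph of $G$, and $N(i)$ is the set of neighbours of $i$ in $H$. We regard $\mathbb R^D$ as a subspace of $\mathbb R^E$ by appending zeros. A clique partition of $H$ thus becomes one of $G$, with the vertices outside $U$ as singleton blocks.

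The *support* of a valid inequality $a^{\mathrm T}x\le a_0$ is the set of edges $e$ with $a_e\ne0$. Its *roots* are the clique partitions with $a^{\mathrm T}x=a_0$. We use two standard facts, which hold for any graph with $E\neq\emptyset$.

**(A)** *A valid inequality with $a_0>0$ defines a facet if and only if its roots span $\mathbb R^E$.*

Indeed, on a hyperplane missing the origin, affine and linear independence coincide.

**(B)** *If $a^{\mathrm T}x\le a_0$ defines a nontrivial facet, then its support has at least two edges and $a_0>0$.*

No coordinate is constant on such a facet, since its value would be $0$ or $1$ and the facet would be trivial. So the support is not a single edge. Validity at the origin gives $a_0\ge0$. If $a_0=0$, validity at the unit vectors gives $a\le0$, and every coordinate in the support is then constantly $0$ on the facet.

## 2. The lifting theorem

### 2.1. One vertex at a time

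**Theorem 2.1** (Bandelt et al. [2]). *Let $H=(U,D)$ be an induced subgraph of $G=(V,E)$, and let $a\in\mathbb R^D$. Suppose that*

(i) *$a^{\mathrm T}x\le a_0$ defines a nontrivial facet of $P(H)$, and*

(ii) *every vertex of $U$ is adjacent to every vertex of $V\setminus U$.*

*Then $a^{\mathrm T}x\le a_0$ defines a facet of $P(G)$.*

**Proof.** The inequality is valid for $P(G)$, because a clique partition of $G$ restricts to one of $H$. By (B) we may scale it so that $a_0=1$. Let $L$ be the linear span of its roots in $G$. By (A) it suffices to show that $L$ contains every unit vector.

The roots in $H$ are roots in $G$, and by (A) they span $\mathbb R^D$. So $\mathbb R^D\subseteq L$. If an edge $e$ has both ends outside $U$ and $x$ is a root in $H$, then $x+\chi^e$ is a root in $G$. So $\chi^e\in L$.

It remains to fix $v\in V\setminus U$ and consider the vectors $f_i:=\chi^{vi}$ for $i\in U$. Take any root $x$ in $H$ and put $v$ into the block of $i$. By (ii) this gives a root in $G$. Subtracting $x$ from it, and writing the coefficient $1$ of $f_i$ as $a^{\mathrm T}x$, we obtain

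$$
(a^{\mathrm T}x)\,f_i+\sum_{j\in N(i)}x_{ij}\,f_j\ \in\ L. \tag{1}
$$

This expression is linear in $x$, and the roots in $H$ span $\mathbb R^D$. Hence (1) holds for *every* $x\in\mathbb R^D$.

If some edge $e$ of the support does not contain $i$, substitute $x=\chi^e$. Then (1) reads $a_ef_i\in L$, so $f_i\in L$. This covers all $i\in U$ with at most one exception, because by (B) the support has two edges, and they share at most one vertex. For the exceptional $i$, take any root $x$ in (1). All terms of the sum are already in $L$, so $f_i\in L$ as well. $\square$

### 2.2. An example and a consequence

**Example 2.2.** Let $H$ be the triangle on $\{1,2,3\}$, with the inequality $x_{12}+x_{13}-x_{23}\le1$. Its roots are
$$\chi^{12},\qquad \chi^{13},\qquad \chi^{12}+\chi^{13}+\chi^{23}.$$
For $i=1$ they give, through (1), the vectors
$$f_1+f_2,\qquad f_1+f_3,\qquad f_1+f_2+f_3.$$
The third root minus the first two is $\chi^{23}$. The same combination of the three vectors is $-f_1=a_{23}f_1$.

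**Remark 2.3.** Relation (1) explains why odd cycles play no role. In our notation, the proof in [2] amounts to combining all blocks of a root into the single relation $\sum_{ij\in D}x_{ij}(f_i+f_j)\in L$. This yields $f_i+f_j\in L$ for each edge $ij$, and an odd cycle is needed to recover the individual $f_i$ from these sums. Keeping one relation for each vertex avoids this loss of information.

**Corollary 2.4** ([2,3,5]). *For $n>m\ge3$, every facet-defining inequality of $P(K_m)$, extended by zero coefficients, defines a facet of $P(K_n)$.*

**Proof.** Theorem 2.1 covers the nontrivial facets. The inequality $x_e\ge0$ always defines a facet, since it is tight at the origin and at all unit vectors other than $\chi^e$. The inequality $x_{ij}\le1$ defines no facet of $P(K_m)$, since its roots also satisfy $x_{ik}=x_{jk}$ for any third vertex $k$. $\square$

## 3. General neighbourhoods

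We now keep condition (i) and drop condition (ii). As before, $a_0=1$ and $L$ is the span of the roots in $G$. The first two paragraphs of the proof of Theorem 2.1 did not use (ii). Thus the inequality is still valid, and $L$ contains $\chi^e$ whenever $e$ has both ends in $U$ or both ends outside $U$.

For $v\in V\setminus U$, let $U_v$ be the set of neighbours of $v$ in $U$. The next theorem includes condition (ii), where $U_v=U$. It also allows $v$ to be an adjacent twin of a vertex of $H$.

**Theorem 3.1.** *Let $H$ be an induced subgraph of $G$, and let $a^{\mathrm T}x\le a_0$ define a nontrivial facet of $P(H)$. If each $U_v$ is a union of closed neighbourhoods $\{i\}\cup N(i)$ of $H$, then the inequality defines a facet of $P(G)$.*

**Proof.** Suppose that $\{i\}\cup N(i)\subseteq U_v$. We must show that $f_j=\chi^{vj}\in L$ for all $j\in\{i\}\cup N(i)$. The vertex $v$ can join the block of $i$ in any root in $H$, so (1) holds for this $i$ and all $x\in\mathbb R^D$.

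If some edge of the support misses $i$, then $f_i\in L$ as before. Substituting $x=\chi^{ij}$ in (1) then gives $f_j\in L$ for each $j\in N(i)$.

Otherwise all edges of the support contain $i$. For $j\in N(i)$, nontriviality gives a root in $H$ with $x_{ij}=0$. Making $j$ a singleton removes no support edge from this root, so the result $y$ is a root. Then $y+f_j$ is a root too, whence $f_j\in L$. Finally, (1) applied to any root gives $f_i\in L$. $\square$

For arbitrary sets $U_v$ there is an exact criterion. Let $\mathcal B_v$ be the family of subsets of $U_v$ that occur as a block of some root in $H$.

**Proposition 3.2.** *Let $H$ be an induced subgraph of $G$, and let $a^{\mathrm T}x\le a_0$ define a nontrivial facet of $P(H)$. It defines a facet of $P(G)$ if and only if, for each $v\in V\setminus U$, the incidence vectors of the sets in $\mathcal B_v$ span $\mathbb R^{U_v}$.*

**Proof.** Identify $\mathbb R^{U_v}$ with the coordinate space of the edges from $v$ to $U$. Let $L_v$ be its subspace spanned by the incidence vectors of the sets in $\mathcal B_v$. Putting $v$ into such a block of a root shows that $L_v\subseteq L$.

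Conversely, in any root in $G$, the block of $v$ meets $U$ in the empty set or in a member of $\mathcal B_v$. So the projection of $L$ onto $\mathbb R^{U_v}$ lies in $L_v$.

Hence $L=\mathbb R^E$ if and only if $L_v=\mathbb R^{U_v}$ for all $v$, and (A) completes the proof. $\square$

**Example 3.3.** Attach a new vertex to a single vertex $i$ of $H$. By Proposition 3.2, a nontrivial facet lifts with zero coefficient exactly when $\{i\}$ is a block of one of its roots. For the triangle with $i=1$, this holds for $x_{12}+x_{23}-x_{13}\le1$ and fails for $x_{12}+x_{13}-x_{23}\le1$. This accounts for the two outcomes in [2, Example 2.4].

## References

[1] D. Avis, H. Imai, T. Ito, Generating facets for the cut polytope of a graph by triangular elimination, arXiv:math/0601375, 2006.

[2] H.-J. Bandelt, M. Oosten, J.H.G.C. Rutten, F.C.R. Spieksma, Lifting theorems and facet characterization for a class of clique partitioning inequalities, Oper. Res. Lett. 24 (1999) 235–243.

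[3] S. Chopra, M.R. Rao, Facets of the $k$-partition polytope, Discrete Appl. Math. 61 (1995) 27–48.

[4] C. De Simone, Lifting facets of the cut polytope, Oper. Res. Lett. 9 (1990) 341–344.

[5] M. Deza, M. Grötschel, M. Laurent, Clique-web facets for multicut polytopes, Math. Oper. Res. 17 (1992) 981–1000.

[6] M. Deza, M. Laurent, Geometry of Cuts and Metrics, Springer, Berlin, 1997.

[7] M. Falconi, Symmetrized noncontextuality polytopes for confusabilities: facets for $n\le5$, liftings of cut-polytope facets, and certified quantum bounds, arXiv:2612.41894, 2026.

[8] M. Grötschel, Y. Wakabayashi, Facets of the clique partitioning polytope, Math. Programming 47 (1990) 367–387.

[9] J. Irmai, L.F. Naumann, B. Andres, Chorded cycle facets of the clique partitioning polytope, arXiv:2411.03407, 2024.
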